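# A Filter Algorithm without an Envelope for Nonlinear Inequality Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We analyze a line search SQP algorithm that accepts a trial point whenever no earlier iterate dominates it in objective value and constraint violation. There is no envelope, switching condition, Armijo test or penalty parameter. A return to the least infeasible iterate replaces the restoration phase, and the search direction carries an arbitrarily small random perturbation. We assume bounded iterates, Lipschitz gradients, bounded uniformly positive definite Hessian approximations, an extended Mangasarian–Fromovitz condition and a nondegeneracy condition. For analytic data, the last condition holds unless some constraint gradient is everywhere parallel to the objective gradient. We prove that the expected total number of iterates that are not $\epsilon$-KKT points is bounded by a power of $1/\epsilon$. Hence, almost surely, every limit point is a KKT point. For a variant with a correction step, Lipschitz Hessians and linear independence at KKT points improve the bound to $O(\epsilon^{-2})$, and further local assumptions give superlinear convergence. Examples show that neither the perturbation nor the nondegeneracy condition can be omitted.

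**Keywords** Filter method, Dwindling envelope, Pareto dominance, Modified subproblem, Almost sure convergence

**MR Subject Classification** 49M37, 65K05, 90C30, 90C55

## 1 Introduction

This paper concerns the problem

$$\min\ f(x)\quad\text{s.t.}\quad g_j(x)\le 0,\quad j\in I=\{1,\dots,m\},\tag{1.1}$$

where $x\in\mathbb R^n$ and all functions are continuously differentiable. Infeasibility is measured by $h(x)=\max\{0,g_1(x),\dots,g_m(x)\}$.

Fletcher and Leyffer [7] proposed to globalize sequential quadratic programming (SQP) by a simple rule: accept a point if, against each earlier iterate, it improves either $f$ or $h$. The convergence proofs that followed [6, 8, 9, 16] concern stricter rules. An *envelope* requires the improvement to exceed a margin. Near the feasible set, a sufficient decrease of $f$ is enforced separately, usually through a *switching condition*. A *restoration phase* takes over when no step is acceptable. Later methods dispense with restoration [10, 15] or replace the filter by a funnel [12], but they keep tests of sufficient decrease.

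Chen and Sun [5] multiplied the margin by a dwindling function $\phi(\alpha)=o(\alpha)$ of the step size. Gu and Zhu [11] brought this idea to (1.1), together with Zhou's always feasible subproblem [17] and without restoration. They ended by asking how $\phi$ should be chosen. Behind their question lies a more basic one: does a filter need a margin at all?

We show that the answer depends on whether the trial points are exact or slightly random. We add to the SQP direction $d_k$ a random vector of length at most $\delta\min\{1,\|d_k\|^3\}$, where $\delta>0$ may be arbitrarily small. We then backtrack from the unit step and accept the first point that is not dominated. If the search fails, we return to the least infeasible iterate. The results are as follows.

1. Under Assumption 3.1, which lists the conditions in the abstract, the expected number of iterates in the whole run that are not $\epsilon$-KKT points is at most polynomial in $1/\epsilon$. Almost surely, every limit point is a KKT point (Theorem 3.1).
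2. With a correction step and a slightly randomized initial step size, the bound becomes $O(\epsilon^{-2})$, provided that the Hessians are Lipschitz and active gradients are independent at KKT points (Theorem 4.1). Under the local assumptions of Theorem 4.2, convergence is Q-superlinear.
3. For $\delta=0$, the basic algorithm can converge to an infeasible cycle, and this failure persists under small changes of the data and of the starting point. Without nondegeneracy it can also fail for $\delta>0$ (Theorem 5.1).

To our knowledge, Theorem 3.1 is the first convergence theorem for an SQP method whose acceptance test is dominance alone. The closest earlier result is the pattern search filter of Audet and Dennis [1]. It has no envelope, but it confines its iterates to a mesh, and its limit points need not be KKT points. We borrow from it the use of the least infeasible iterate as a base point. Dominance is also used with random search in multiobjective optimization (see [13]). Our algorithm does not explore the domain in that way, since it tries a short step only after the longer ones have been rejected.

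The proof has two main steps. A random trial point rarely lands just outside the dominated region, so the classical area argument for filters (see [6]) shows that steps of any fixed size are accepted only sublinearly often. They could still be accepted infinitely often. We exclude this by combining the sublinear bounds over all scales of the KKT residual.

We use no result of [11]. In particular, Lemma 3.3 there asserts a common descent direction for $f$ and the active constraints at infeasible points, and no such direction exists for $f(x)=-x$, $g_1(x)=x$ at $x=1$.

Section 2 states the algorithm, and Section 3 proves global convergence. Section 4 treats the behavior near regular KKT points. Section 5 contains the counterexamples.

## 2 Description of the Algorithm

Norms are Euclidean unless indicated. Fix $\sigma>0$. Following Zhou [17] (see also Burke and Han [3]), put

$$\Psi(x)=\min_{\|z\|_\infty\le\sigma}\ \max_{j\in I}\,\{g_j(x)+\nabla g_j(x)^{\mathrm T}z\},\qquad \Psi^0(x)=\max\{\Psi(x),0\}.\tag{2.1}$$

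Given a symmetric positive definite matrix $H_k$, the direction $d_k$ solves

$$\min\ \nabla f(x_k)^{\mathrm T}d+\tfrac12d^{\mathrm T}H_kd\quad\text{s.t.}\quad g_j(x_k)+\nabla g_j(x_k)^{\mathrm T}d\le\Psi^0(x_k),\quad j\in I.\tag{2.2}$$

A minimizer in (2.1) is feasible for (2.2). Hence $d_k$ exists, is unique, and has a multiplier vector $\lambda_k\ge0$.

Let $\widetilde h\in(h(x_0),\infty]$ be an optional upper bound on the violation.

**Definition 2.1** *A point $y$ is* acceptable *at iteration $k$ if $h(y)<\widetilde h$ and*

$$h(y)<h(x_i)\quad\text{or}\quad f(y)<f(x_i)\qquad\text{for each } i\le k.\tag{2.3}$$

*The* anchor *at iteration $k$ is the point among $x_0,\dots,x_k$ with the least value of $h$, ties being broken by the least value of $f$.*

This is the test of [11] with $\phi\equiv0$, applied to all iterates. The trial points are

$$y_k(\alpha)=x_k+\alpha(d_k+r_k\xi_k)+\alpha^2w_k,\qquad r_k=\delta\min\{1,\|d_k\|^3\},\tag{2.4}$$

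where $\xi_k$ is random and $w_k$ is an optional correction. We call $w_k$ *admissible* if either $w_k=0$, or $\|w_k\|\le\|d_k\|\le1$ and

$$g_j(x_k+d_k)+\nabla g_j(x_k)^{\mathrm T}w_k\le-\|d_k\|^{5/2}\quad(j\in I),\quad\text{with equality if }\lambda_{k,j}>0.\tag{2.5}$$

**Algorithm 2.1** Given $x_0$, $\widetilde h$, $\sigma$, $\delta\in(0,\frac14]$ and an integer $l_0\ge0$, set $k=0$.

**Step 1** Choose $H_k$ and solve (2.1)–(2.2). If $d_k=0$, stop.

**Step 2** Choose $\bar\alpha_k\in[\frac12,1]$ and an admissible $w_k$. Then draw $\xi_k$ uniformly from the unit ball, independently of everything so far.

**Step 3** Let $L_k=l_0+k$ if $x_k$ is the anchor, and $L_k=l_0$ otherwise. Test the points $y_k(2^{-l}\bar\alpha_k)$ for $l=0,1,\dots,L_k$ in turn. The first acceptable one is $x_{k+1}$.

**Step 4** If none is acceptable, let $x_{k+1}$ be the anchor. In either case, increase $k$ and go to Step 1.

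The *basic version* takes $\bar\alpha_k=1$ and $w_k=0$. Other choices are needed only in Section 4. All choices may depend measurably on the past. Note that a feasible iterate is always the current anchor.

We measure optimality by the residual

$$v(x)=h(x)+\inf_{\mu\ge0}\Big\{\Big\|\nabla f(x)+\sum_j\mu_j\nabla g_j(x)\Big\|^2+\sum_j\mu_j|g_j(x)|\Big\},\tag{2.6}$$

and call $x$ an *$\epsilon$-KKT point* if $v(x)<\epsilon^2$. Let

$$N(t)=\#\{k:\ v(x_k)\ge t\}.$$

This counts iterates over the entire run, not only those before the first good one.

## 3 Global Convergence

Let $\omega_j(x)$ be the distance from the origin to the segment joining $\nabla f(x)$ and $\nabla g_j(x)$. It vanishes exactly when $f$ and $g_j$ have no common first-order descent direction at $x$.

**Assumption 3.1**

(1) The gradients of $f$ and $g_j$ are locally Lipschitz continuous.

(2) There is a compact set $S$ containing the iterates of every run.

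(3) There are constants $0<a\le b$ with $a\|p\|^2\le p^{\mathrm T}H_kp\le b\|p\|^2$ for all $p$ and $k$.

(4) For each $x\in S$ there is a vector $z$ with $\nabla g_j(x)^{\mathrm T}z<0$ for all $j$ such that $g_j(x)=h(x)$.

(5) There are $\theta,C>0$ such that, for all $j\in I$, all $\zeta\in(0,1]$ and all balls $B$ of radius $\rho\le1$,

$$\operatorname{vol}\{x\in S\cap B:\ \omega_j(x)\le\zeta\}\le C\rho^{n-1}\zeta^\theta .$$

Condition (2) holds if $\{h\le\widetilde h\}$ is bounded. Condition (4) is the extended Mangasarian–Fromovitz condition. Condition (5) is the nondegeneracy condition, and the next lemma shows that it is mild.

**Lemma 3.1** *Let $f$ and the $g_j$ be $C^\infty$, and let $q\ge1$. Suppose that, for each $j$ and each $x\in S$, some $2\times2$ minor of $(\nabla f,\nabla g_j)$ has a nonzero derivative of order at most $q$ at $x$ (order zero included). Then Assumption 3.1(5) holds with $\theta=1/q$.*

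*Such a $q$ exists if the data are real analytic on $\mathbb R^n$ and, for each $j$, the vectors $\nabla f$ and $\nabla g_j$ are linearly independent at one point. If the data are moreover polynomials of degree at most $D\ge2$, one may take $q=2D-2$.*

**Proof** We use the sublevel set estimate (see [4]): if $|u^{(i)}|\ge c$ on an interval, with $i\ge1$, then $\{|u|\le\zeta\}$ has length at most $C_i(\zeta/c)^{1/i}$ there.

Each point of $S$ has a ball $B'$ around it on which $|\partial_e^iM|\ge c>0$ for some minor $M$, unit vector $e$ and $i\le q$. On $S$, the inequality $\omega_j\le\zeta$ implies $|M|\le C\zeta$. If $i=0$, this is impossible in $B'$ for small $\zeta$, and the required bound is trivial for the other $\zeta$. If $i\ge1$, apply the estimate on lines parallel to $e$. Fubini's theorem bounds the volume within $B\cap B'$ by $C\rho^{n-1}\zeta^{1/q}$. Finitely many balls $B'$ cover $S$.

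A nonzero analytic function has bounded order of vanishing on a compact set. For a polynomial, this order is at most the degree. ∎

Assumption 3.1 is in force for the rest of this section and in Section 4. The letters $c,C$ denote positive constants that may depend on the problem, $S$, $a$, $b$ and the algorithm's parameters, but not on $k$ or the random draws. We often drop the index $k$, and functions without an argument are evaluated at $x=x_k$.

Let $G$ bound the gradients, and let $L\ge1$ be their Lipschitz constant, on a ball large enough to contain all points used below.

**Lemma 3.2** *There are constants $\kappa,c_1>0$ and $\Lambda\ge1$ with the following properties.*

(i) *$\Psi\le h-\kappa$, $\|d\|\le C$, and $\|y(\alpha)-x\|\le C\alpha\|d\|$ for $\alpha\in(0,1]$.*

(ii) *If $h<\kappa/2$, then $\Psi^0=0$ and $\sum_j\lambda_j\le C$. Moreover,*

$$\pi:=h+\|d\|^2+\sum_j\lambda_j|g_j|\quad\text{satisfies}\quad cv\le\pi\le Cv.$$

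(iii) *$\|d\|\ge c_1v$.*

(iv) *$v(y(\alpha))\le\Lambda v(x)$ whenever $\alpha\in(0,1]$ and $y(\alpha)\in S$.*

(v) *If $x^i\in S$ and $v(x^i)\to0$, then every limit point of $\{x^i\}$ is a KKT point.*

**Proof** (i) The function $h-\Psi$ is continuous, and it is positive on $S$ by Assumption 3.1(4). This gives $\kappa$. Let $z$ be a minimizer in (2.1). Comparing the values of (2.2) at $d$ and $z$ bounds $d$. The last claim follows from $r\le\|d\|^2$ and $\|w\|\le\|d\|$.

(ii) Here $\Psi\le-\kappa/2$, so $\Psi^0=0$. With $\bar g_j=g_j+\nabla g_j^{\mathrm T}d$, we have

$$\nabla f+Hd+\sum_j\lambda_j\nabla g_j=0,\qquad \bar g_j\le0,\qquad\lambda_j\bar g_j=0.\tag{3.1}$$

Multiplying the first equation by $z-d$ gives

$$\frac\kappa2\sum_j\lambda_j\le(\nabla f+Hd)^{\mathrm T}(z-d)\le C.$$

Taking $\mu=\lambda$ in (2.6) gives $v\le C\pi$. For the converse, let $\mu\ge0$ and $R=\nabla f+\sum_j\mu_j\nabla g_j$. By (3.1),

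$$d^{\mathrm T}Hd-\sum_j\lambda_jg_j=-\nabla f^{\mathrm T}d\le\|R\|\,\|d\|+\sum_j\mu_j|g_j|.\tag{3.2}$$

Since $-g_j\ge|g_j|-2h$, it follows that

$$\frac a2\|d\|^2+\sum_j\lambda_j|g_j|\le\frac{\|R\|^2}{2a}+\sum_j\mu_j|g_j|+Ch.$$

Taking the infimum over $\mu$ gives $\pi\le Cv$.

(iii) Suppose $h\ge\kappa/2$. A constraint with $g_j=h$ satisfies $\nabla g_j^{\mathrm T}d\le\Psi^0-h\le-\kappa/2$. So $\|d\|\ge c$, while $v$ is bounded on $S$.

Suppose $h<\kappa/2$. Then (3.1) gives $h\le G\|d\|$, and $|g_j|\le G\|d\|$ when $\lambda_j>0$. Thus $v\le C\pi\le C\|d\|$.

(iv) This is clear if $h\ge\kappa/2$, because $v$ is bounded on $S$. Otherwise, for $y=y(\alpha)$,

$$g_j(y)=(1-\alpha)g_j+\alpha\bar g_j+\alpha^2\nabla g_j^{\mathrm T}w+O(\|d\|^2).$$

Whether $w=0$ or (2.5) holds, we have $\nabla g_j^{\mathrm T}w\le-\bar g_j+C\|d\|^2$, and $|\nabla g_j^{\mathrm T}w|\le C\|d\|^2$ when $\lambda_j>0$. Therefore

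$$h(y)\le h+C\|d\|^2,\qquad |g_j(y)|\le|g_j|+C\|d\|^2\quad\text{when }\lambda_j>0.$$

Also, $\|\nabla f(y)+\sum_j\lambda_j\nabla g_j(y)\|\le C\|d\|$ by (i) and (3.1). Using $\mu=\lambda$ at $y$, we obtain $v(y)\le C\pi\le\Lambda v(x)$.

(v) The proof of (ii) applies at any point of $S$, with $H=aI$. So the multipliers at $x^i$ are eventually bounded and $\pi\to0$. Pass to the limit in (3.1) along a subsequence. ∎

By (iii) and (v), the algorithm can stop only at a KKT point. We show next that it has a fixed chance of leaving the anchor with a step that is not too short.

**Lemma 3.3** *There are $c_2,c_3>0$ with the following property. If $x_k$ is the anchor and $d_k\ne0$, then, with probability at least $c_2$ over $\xi_k$, every point $y_k(\alpha)$ with $0<\alpha\le c_3r_k$ is acceptable.*

**Proof** Let $z$ be a minimizer in (2.1). Fix a constant $\vartheta\in(0,1]$ so small that the ball with center $\vartheta z$ and radius $\vartheta\kappa/(2G)$ always lies in $\{\|\xi\|\le\min\{1,a/(8G)\}\}$. The vector $\xi$ falls in this ball with probability $c_2=(\vartheta\kappa/(2G))^n$. Suppose that it does.

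For $\alpha\le\frac12$, using $\Psi^0\le h$, we get

$$\begin{aligned}g_j+\alpha\nabla g_j^{\mathrm T}(d+r\xi)&\le(1-\alpha-\alpha r\vartheta)g_j+\alpha\Psi^0+\alpha r\vartheta(h-\kappa)+\tfrac12\alpha r\vartheta\kappa\\&\le h-\tfrac12\alpha r\vartheta\kappa .\end{aligned}$$

The remaining terms in $g_j(y(\alpha))$ are at most $C\alpha^2$. So, for small $c_3$, we have $g_j(y(\alpha))<h$ for all $j$ whenever $\alpha\le c_3r$.

If $h>0$, the trial point is less infeasible than the anchor, so it is acceptable. If $h=0$, the trial point is feasible. In this case (3.2) gives $\nabla f^{\mathrm T}d\le-a\|d\|^2$, and hence

$$f(y(\alpha))-f\le-\tfrac78a\alpha\|d\|^2+\alpha^2G\|d\|+C\alpha^2\|d\|^2.$$

As $\alpha\le c_3\min\{1,\|d\|\}$, the right side is negative for small $c_3$. The trial point then improves on every feasible iterate, so it is acceptable. ∎

To treat feasible and infeasible points together, define

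$$\varphi(y)=\begin{cases}(h(y),f(y)),&h(y)>0,\\(-1,f(y)),&h(y)=0,\end{cases}$$

$$\mathcal D_k=\{(s,s'):s\ge\widetilde h\}\cup\bigcup_{i\le k}\big(\varphi(x_i)+\mathbb R_+^2\big).$$

A point $y$ is acceptable if and only if $\varphi(y)\notin\mathcal D_k$. Note that $\mathcal D_k+\mathbb R_+^2=\mathcal D_k$.

For $\eta\in(0,1)$, call an acceptable point $y$ *$\eta$-marginal* if $\varphi(y)+(\eta,\eta)\in\mathcal D_k$. These are the points that an envelope is designed to reject. The next lemma shows that they occupy little volume, whatever the filter is.

**Lemma 3.4** *Let $\gamma=\theta/(\theta+2)$. For every ball $B$ of radius $\rho\le1$, the $\eta$-marginal points in $S\cap B$ have volume at most $C\rho^{n-1}\eta^\gamma$.*

**Proof** Let $\bar f$ be the least value of $f$ at a feasible iterate so far, with $\bar f=\infty$ if there is none. A marginal point of $S\cap B$ lies in one of the sets

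$$\begin{aligned}E_0&=\{y\in S\cap B:\ \bar f-\eta\le f(y)<\bar f\},\\E_j&=\{y\in S\cap B:\ (g_j(y),f(y))\notin\mathcal D_k,\ (g_j(y)+\eta,f(y)+\eta)\in\mathcal D_k\},\quad j\in I.\end{aligned}$$

Fix $j\in I$ and $\zeta\in(0,1]$. Put $\varrho=\min\{\rho,\zeta/(2L)\}$. Cover $S\cap B\cap\{\omega_j>\zeta\}$ by at most $C(\rho/\varrho)^n$ balls of radius $\varrho$ with centers in that set.

At the center of such a ball, let $e$ be the normalized least-norm element of the segment joining $\nabla f$ and $\nabla g_j$. Then $\nabla f^{\mathrm T}e\ge\zeta/2$ and $\nabla g_j^{\mathrm T}e\ge\zeta/2$ throughout the ball. Moving a distance of at least $2\eta/\zeta$ along $e$ therefore raises both $f$ and $g_j$ by at least $\eta$.

Consequently, each line parallel to $e$ meets $E_j$, within the ball, in a set of diameter at most $2\eta/\zeta$. The same is true of $E_0$. Each ball thus contributes volume at most $C\varrho^{n-1}\eta/\zeta$.

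Since $\rho/\varrho\le C/\zeta$, Assumption 3.1(5) gives

$$\operatorname{vol}E_0+\operatorname{vol}E_j\le C\rho^{n-1}\big(\zeta^\theta+\eta\zeta^{-2}\big).$$

Take $\zeta=\eta^{1/(\theta+2)}$ and sum over $j$. ∎

Let $t\in(0,1]$. By Lemma 3.2(iii), $v(x_k)\ge t$ implies $r_k\ge c_4t^3$ for a constant $c_4>0$. Let $l(t)$ be the least integer $l\ge l_0$ with $2^{-l}\le c_3c_4t^3$. Then $2^{l(t)}\le Ct^{-3}$.

Call iteration $k$ *$t$-successful* if $v(x_k)\ge t$ and a trial point with index $l\le l(t)$ is accepted. Fix a horizon $K$, and define the following expected numbers of indices $k<K$:

- $X(t)$ counts those with $v(x_k)\ge t$;
- $Y(t)$ counts those with $v(x_k)\ge t$ at which $x_k$ is the anchor;
- $Z(t)$ counts the $t$-successful ones.

**Lemma 3.5** *Let $\beta=2/(2+\gamma)<1$. With constants independent of $K$ and $t$,*

$$Z(t)\le C\big(t^{-6}(1+X(t))\big)^\beta,\tag{3.3}$$

$$Y(t)\le l(t)+Z(t)/c_2,\tag{3.4}$$

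$$X(t)\le2Y(t/\Lambda)+Z(t/\Lambda).\tag{3.5}$$

**Proof** Fix $\eta\in(0,1)$. If an accepted point $y$ is not $\eta$-marginal, the square $\varphi(y)+[0,\eta]^2$ is disjoint from $\mathcal D_k$ and contained in $\mathcal D_{k+1}$. These squares are therefore pairwise disjoint. They lie in a fixed bounded rectangle, so at most $C\eta^{-2}$ such points are accepted in any run.

Now let $v(x_k)\ge t$, and condition on everything that precedes $\xi_k$. The trial point with index $l$ is uniform on a ball whose radius lies between $2^{-l-1}c_4t^3$ and $1$. By Lemma 3.4, it is an $\eta$-marginal point of $S$ with probability at most $C2^lt^{-3}\eta^\gamma$. Accepted points lie in $S$. Summing over $l\le l(t)$ and over $k$ gives

$$Z(t)\le C\eta^{-2}+Ct^{-6}\eta^\gamma X(t).\tag{3.6}$$

The choice $\eta=\frac12\big(t^{-6}(1+X(t))\big)^{-1/(2+\gamma)}$ proves (3.3).

Suppose that $k\ge l(t)$, that $x_k$ is the anchor, and that $v(x_k)\ge t$. Then $L_k\ge l(t)$. By Lemma 3.3, the iteration is $t$-successful with conditional probability at least $c_2$. This proves (3.4).

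Finally, suppose that $v(x_k)\ge t$ and $x_k$ is not the anchor. Then $x_k$ was accepted in iteration $k-1$, and $v(x_{k-1})\ge t/\Lambda$ by Lemma 3.2(iv). Either $x_{k-1}$ was the anchor, or the accepted index was at most $l_0$ and iteration $k-1$ was $(t/\Lambda)$-successful. Hence

$$X(t)\le Y(t)+Y(t/\Lambda)+Z(t/\Lambda),$$

and (3.5) follows because $Y$ is nonincreasing. ∎

**Theorem 3.1** *Suppose that Assumption 3.1 holds. For every $\delta\in(0,\frac14]$ there is a constant $C$ such that Algorithm 2.1 satisfies*

$$\mathbb E\,N(t)\le Ct^{-\nu}\quad(0<t\le1),\qquad\nu=12+\frac{24}{\theta}.\tag{3.7}$$

*With probability one, either the algorithm stops at a KKT point, or $v(x_k)\to0$ and every limit point of $\{x_k\}$ is a KKT point.*

**Proof** Since $l(t)\le Ct^{-6\beta}$, Lemma 3.5 gives a constant $C_0\ge1$, independent of $K$, such that

$$1+X(t)\le C_0\,t^{-6\beta}\big(1+X(t/\Lambda)\big)^\beta\qquad(0<t\le1).$$

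Apply this at $t,t/\Lambda,\dots,t/\Lambda^{J-1}$, and use the trivial bound $X\le K$ at the last scale. We obtain

$$\log(1+X(t))\le\sum_{i=0}^{J-1}\beta^i\Big(\log C_0+6\beta\log\frac1t+6\beta i\log\Lambda\Big)+\beta^J\log(1+K).$$

Let $J\to\infty$ with $K$ fixed. The last term vanishes and the series converges. Thus

$$X(t)\le Ct^{-6\beta/(1-\beta)}$$

with $C$ independent of $K$. As $6\beta/(1-\beta)=12/\gamma=\nu$, letting $K\to\infty$ proves (3.7).

Almost surely, $N(1/i)$ is therefore finite for every positive integer $i$. Lemma 3.2(v) completes the proof. ∎

**Remark 3.1** By Lemma 3.1, the theorem covers every analytic problem that satisfies Assumption 3.1(2)–(4) and in which no $\nabla g_j$ is everywhere parallel to $\nabla f$. For such polynomial problems of degree at most $D\ge2$, one may take $\nu=48D-36$. This exponent is independent of $n$, $m$ and $\delta$, although the constant $C$ is not.

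## 4 Local Convergence

The exponent in (3.7) is large because the proof uses the perturbation at every scale. Near regular KKT points, a correction of the kind introduced by Panier and Tits [14], and also used in [11], takes over its role.

**Assumption 4.1** In addition to Assumption 3.1, the functions $f$ and $g_j$ have locally Lipschitz Hessians, and the gradients of the active constraints are linearly independent at every KKT point in $S$.

**Algorithm 4.1** This is Algorithm 2.1 with the following choices in Step 2.

(1) Let $w_k$ be the least-norm solution of (2.5) if it exists and is admissible. Otherwise let $w_k=0$.

(2) Let $\bar\alpha_k=1$ if $k\ge1$ and $\|d_k\|\le\frac12\min_{i<k}\|d_i\|$. Otherwise draw $\bar\alpha_k$ independently and uniformly from $[1-\delta,1]$.

The acceptance test is still (2.3), and Theorem 3.1 applies.

**Lemma 4.1** *Under Assumption 4.1 there are constants $t_0,\alpha_0\in(0,1)$ and $k_0$ such that the following hold whenever $k\ge k_0$, $v(x_k)<t_0$ and $d_k\ne0$.*

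(i) *The vector $w$ solves (2.5), and $\|w\|\le C\|d\|^2$. For all $\alpha\in[\alpha_0,1]$ and $j\in I$,*

$$g_j(y(\alpha))\le(1-\alpha)h-\tfrac12\alpha_0^2\|d\|^{5/2}.\tag{4.1}$$

(ii) *If $x$ is feasible, then $p:=-\nabla f^{\mathrm T}d\ge cv$, and*

$$f-f(y(\alpha))=\alpha p\,\big(1-\alpha Q+e(\alpha)\big),\qquad Q=\frac{\nabla f^{\mathrm T}w+\frac12d^{\mathrm T}\nabla^2f\,d}{p},\tag{4.2}$$

*where $|Q|\le C$ and $|e(\alpha)|\le\delta/64$.*

(iii) *The accepted step size, if any, is at least $\alpha_0$. If $x$ is the anchor, a step is accepted. In all cases $h(x_{k+1})\le h(x_k)$.*

**Proof** By Lemma 3.2(v) and compactness, there is a constant $c>0$ such that, when $v(x)$ is small, the gradients of the constraints with $g_j\ge-c$ are uniformly linearly independent. These constraints include all those with $\lambda_j>0$, since $\|d\|^2\le Cv$.

For each of them, put $s_j=-\|d\|^{5/2}-g_j(x+d)$. Prescribe $\nabla g_j^{\mathrm T}w=s_j$ if $\lambda_j>0$, and $\nabla g_j^{\mathrm T}w=\min\{0,s_j\}$ otherwise. By (3.1), these values are $O(\|d\|^2)$, so the equations have a solution of norm $O(\|d\|^2)$. It satisfies (2.5) for the remaining constraints when $d$ is small. This proves the claims about $w$.

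Taylor's theorem and $r\le\|d\|^3$ now give

$$g_j(y(\alpha))=(1-\alpha)g_j+(\alpha-\alpha^2)\bar g_j+\alpha^2\big[g_j(x+d)+\nabla g_j^{\mathrm T}w\big]+O(\|d\|^3).\tag{4.3}$$

If $x$ is feasible, (3.2) gives

$$p=d^{\mathrm T}Hd+\sum_j\lambda_j|g_j|\ge c\pi.$$

Expanding $f$ in the same way yields (4.2), with $e(\alpha)=O(\|d\|)$ and $|Q|\le Q_0$ for a constant $Q_0\ge1$.

Set $\alpha_0=\min\{2^{-l_0-1},1/(4Q_0)\}$ and $k_0=\lceil\log_2(1/\alpha_0)\rceil$. Then choose $t_0$ so small that (4.3) implies (4.1) and $|e(\alpha)|\le\delta/64$.

It remains to prove (iii). Away from the anchor, all trial step sizes are at least $\alpha_0$. At an infeasible anchor, the first trial point lowers $h$ by (4.1), so it is accepted. At a feasible anchor, one of the permitted step sizes lies in $[\alpha_0,2\alpha_0)$. It gives a feasible point with smaller $f$, by (4.1) and (4.2). Finally, neither an accepted step nor a return to the anchor increases $h$. ∎

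**Theorem 4.1** *Under Assumption 4.1, Algorithm 4.1 satisfies $\mathbb E\,N(t)\le C/t$ for $0<t\le1$. That is, the expected total number of iterates that are not $\epsilon$-KKT points is $O(\epsilon^{-2})$.*

**Proof** By Theorem 3.1, the expected number of indices with $k<k_0$ or $v(x_k)\ge t_0$ is finite. We count the remaining indices with $v(x_k)\ge t$ in three groups. For all of them, $\|d_k\|\ge c_1t$.

*Feasible iterates at which the rule sets $\bar\alpha_k=1$.* The norm of the direction at least halves from one such index to the next. There are $O(1+\log(1/t))$ of them.

*Feasible iterates at which $\bar\alpha_k$ is drawn at random.* The number $Q$ does not depend on $\bar\alpha_k$. The inequality

$$|1-2^{-l}\bar\alpha_kQ|<\delta/32$$

requires $2^{-l}Q\in(\frac12,4)$, which holds for at most three values of $l$. For each of these, it confines $\bar\alpha_k$ to an interval of length at most $\delta/8$. So, with probability at least $\frac12$, it fails for every $l$.

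On that event, the accepted step has $1-\alpha Q\ge\delta/32$, because acceptance requires $1-\alpha Q+e(\alpha)>0$. The new point is feasible, and it lowers $f$ by at least $\alpha_0p\delta/64\ge ct$. The values of $f$ at feasible iterates are nonincreasing and bounded. Hence this group has expected size at most $C/t$.

*Infeasible iterates.* Split the indices $k\ge k_0$ with $v(x_k)<t_0$ into maximal blocks of consecutive integers. The expected number of blocks is at most $1+\mathbb E\,N(t_0)$.

Within a block, $h$ is nonincreasing and two consecutive line searches cannot both fail. So (4.1) shows that

$$h\le\tfrac12\alpha_0^2(c_1t)^{5/2}$$

after $O(1+\log(1/t))$ iterations of the block. At any later index of the block with $v(x_k)\ge t$, all trial points with $\alpha\ge\alpha_0$ are feasible. If one is accepted, $x_{k+1}$ is feasible. If none is, a feasible iterate must already exist, so the anchor is feasible and again $x_{k+1}$ is feasible. The rest of the block then stays feasible.

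Each block therefore contributes $O(1+\log(1/t))$ indices. Adding the three bounds proves the theorem. ∎

For a KKT point $x_*$ with multiplier $\lambda_*$, let $I^*$ be the active set and $W$ the Hessian of the Lagrangian. Let $\Pi$ be the orthogonal projector onto $\{z:\nabla g_j(x_*)^{\mathrm T}z=0,\ j\in I^*\}$. We use the condition of Boggs, Tolle and Wang [2]:

$$\|\Pi(H_k-W)d_k\|=o(\|d_k\|).\tag{4.4}$$

**Theorem 4.2** *Under Assumption 4.1, almost every infinite run of Algorithm 4.1 has the following property. Suppose that $x_k\to x_*$, that strict complementarity and the second-order sufficient condition hold at $x_*$, that $f(x_*)\ne f(x_0)$, and that (4.4) holds. Then, for all large $k$, the iterate $x_k$ is feasible and $x_{k+1}=y_k(1)$. The convergence is Q-superlinear.*

**Proof** We first discard a null event. The estimate for $E_0$ in Lemma 3.4 holds for any real $\bar f$, so the level sets of $f$ in $S$ have measure zero. Problem (1.1) has at most countably many strict local minimizers, and each trial point has a conditional density. Hence, almost surely, no accepted trial point has the same value of $f$ as a strict local minimizer.

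By Theorem 3.1 we may also assume $v(x_k)\to0$. Then $d_k\to0$ and $\lambda_k\to\lambda_*$. For large $k$, Lemma 4.1 applies, and $\lambda_{k,j}>0$ exactly for $j\in I^*$.

Put $\Delta_k=x_k+d_k-x_*$. Expanding (3.1) at $x_*$ and using (4.4), we find that $\Pi W\Delta_k$ and $\nabla g_j(x_*)^{\mathrm T}\Delta_k$, $j\in I^*$, are all $o(\|d_k\|+\|x_k-x_*\|)$. Linear independence and the second-order condition then give

$$\|\Delta_k\|=o(\|x_k-x_*\|),\qquad\|d_k\|/\|x_k-x_*\|\to1.\tag{4.5}$$

We claim that the first trial point is accepted for all large $k$. Since $h(x_k)$ is eventually nonincreasing, there are two cases.

**Case 1** All late iterates are feasible. By (3.1) and (2.5),

$$pQ=\tfrac12d^{\mathrm T}Wd+o(\|d\|^2).$$

Strict complementarity and $\nabla g_j^{\mathrm T}d=-g_j$ for $j\in I^*$ give

$$\|d-\Pi d\|\le C\sum_j\lambda_j|g_j|+o(\|d\|).$$

With (4.4), this yields $d^{\mathrm T}Wd=d^{\mathrm T}Hd+o(p)$. Hence $Q\le\frac23$ for large $k$. By (4.1) and (4.2), the first trial point is feasible and lowers $f$.

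**Case 2** All late iterates are infeasible. Let $\bar f$ be the least value of $f$ at a feasible iterate, with $\bar f=\infty$ if there is none. Late iterates satisfy $f(x_k)<\bar f$, so $f(x_*)\le\bar f$. Equality is excluded by the first paragraph and by $f(x_*)\ne f(x_0)$. Thus $f(y_k(\bar\alpha_k))<\bar f$ for large $k$.

Moreover, $h(x_k)$ eventually decreases to zero. So, for large $k$, it is the least positive value of $h$ seen so far. By (4.1), the first trial point has a smaller value of $h$, and it is acceptable.

This proves the claim. By (4.5), it follows that

$$x_{k+1}-x_*=(1-\bar\alpha_k)(x_k-x_*)+o(\|x_k-x_*\|).\tag{4.6}$$

Since $1-\bar\alpha_k\le\frac14$, we get $\|d_{k+1}\|\le\frac12\|d_k\|$ for large $k$. The rule in Algorithm 4.1 therefore eventually sets $\bar\alpha_k=1$ at every iteration. Now (4.1) gives feasibility, and (4.6) gives the superlinear rate. ∎

## 5 Two Counterexamples

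Choose a $C^\infty$ function $\psi$ on $\mathbb R$ such that $\psi(0)<0$, $s\psi'(s)>0$ for $s\ne0$, and $\psi(s)\to\infty$ as $|s|\to\infty$. Require also that $\psi'-1$ has exactly one zero, which is simple, and that

$$(\psi,\psi',\psi'')(1)=(8,4,-1),\qquad(\psi,\psi',\psi'')(-1)=(16,-8,-2).$$

Such a function is obtained by prescribing a suitable $\psi'$ and integrating.

In this section, points of $\mathbb R^2$ are written $(s,u)$. There is one constraint,

$$g(s,u)=\psi(s)+\tfrac12u^2.$$

We use the basic version of Algorithm 2.1 with $H_k=I$, $\sigma=3$ and $\widetilde h=20$. The set $\{g\le20\}$ is compact, and $\nabla g$ vanishes only at the strictly feasible origin. So Assumption 3.1(1)–(4) holds for any smooth $f$. Put $P_\pm=(\pm1,0)$.

**Theorem 5.1** (i) *Let $f(s,u)=s+\frac12u^2$. Then Assumption 3.1 holds. Nevertheless, for this pair $(f,g)$ and every pair sufficiently close to it in the $C^2$ norm near $P_\pm$, there is a nonempty open set of starting points from which the algorithm with $\delta=0$ accepts every unit step and converges to a cycle of two infeasible points.*

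(ii) *Let $f=-g$, so that only Assumption 3.1(5) fails. For all sufficiently small $\delta>0$ and all $x_0$ near $P_+$, almost surely $h(x_k)\ge7$ for every $k$.*

**Proof** Near $P_\pm$ we have $\Psi^0=0$. As long as the multiplier is positive, the unperturbed unit step is

$$T(x)=x-\nabla f-\lambda\nabla g,\qquad\lambda=\frac{g-\nabla g^{\mathrm T}\nabla f}{\|\nabla g\|^2}.$$

In both cases $T$ commutes with the reflection $u\mapsto-u$. On the axis $u=0$ it is Newton's map $s\mapsto s-\psi/\psi'$. This map exchanges $1$ and $-1$, and its derivative $\psi\psi''/(\psi')^2$ equals $-\frac12$ at both points.

(i) The determinant of $(\nabla f,\nabla g)$ is $u(1-\psi'(s))$. It vanishes to order at most two, so Lemma 3.1 gives Assumption 3.1(5).

The multipliers at $P_+$ and $P_-$ are $\frac14$ and $\frac38$. Therefore

$$DT(P_+)=\operatorname{diag}(-\tfrac12,-\tfrac14),\qquad DT(P_-)=\operatorname{diag}(-\tfrac12,-\tfrac38).$$

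The derivative of $T^2$ at $P_+$ has eigenvalues $\frac14$ and $\frac3{32}$. Its dominant eigenvector $e=(1,0)$ satisfies

$$\nabla g(P_+)^{\mathrm T}e=4,\qquad\nabla g(P_-)^{\mathrm T}DT(P_+)e=4.$$

The pairs $(h,f)$ at $P_+$ and $P_-$ are $(8,1)$ and $(16,-1)$.

A small $C^2$ change of $(f,g)$ is a small $C^1$ change of $T$. So the cycle persists, and all the quantities just computed change only slightly. Keep the same names for the perturbed objects, and use coordinates $(z_1,z_2)$ centered at $P_+$ along the two eigenvectors.

Choose $\epsilon_1>0$ small, and then $\epsilon_2>0$ small. The map $T^2$ sends the open cone

$$\{0<z_1<\epsilon_2,\ |z_2|<\epsilon_1z_1\}$$

into itself, and it multiplies $z_1$ by a factor close to $\frac14$. On this cone, both $g(x)-g(P_+)$ and $g(T(x))-g(P_-)$ lie between $3z_1$ and $5z_1$.

For $x_0$ in the cone, $h$ thus decreases strictly along the even points of the orbit, and also along the odd points. Each even point has smaller $h$ than all odd points, and each odd point has smaller $f$ than all even points. Every unit step satisfies (2.3), and the iterates converge to the cycle.

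(ii) Now $\lambda=1+g/\|\nabla g\|^2>0$ near $P_\pm$, and

$$DT(P_+)=\operatorname{diag}(-\tfrac12,\tfrac12),\qquad DT(P_-)=\operatorname{diag}(-\tfrac12,\tfrac34).$$

For small $\varrho$, the map $T$ sends the ball of radius $\varrho$ about either point into the ball of radius $\frac45\varrho$ about the other. Also, $7\le g<20$ and $\nabla g\ne0$ on both balls.

If $\delta\le\varrho/5$, the first trial point from one ball lies in the other. Because $f=-h$ there, it is acceptable unless its value of $g$ equals that of an earlier iterate. This has probability zero, so the iterates never leave the two balls. ∎

**Remark 5.1** The neighborhood in (i) contains polynomial problems. Since it is open, no genericity assumption on the data or the starting point can replace the perturbation. The switching condition $-\nabla f^{\mathrm T}d>h$ of [11] fails at both points of the cycle, so adding it would not prevent the failure.

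## 6 Conclusion

Under Assumption 3.1, the envelope of a filter can be removed altogether, along with the switching condition and the Armijo test, if the SQP direction is perturbed at random by an arbitrarily small amount. Almost surely, every limit point is then a KKT point. Under the additional assumptions of Section 4, the same acceptance rule is compatible with an $O(\epsilon^{-2})$ bound and with superlinear convergence.

The analysis has limits. The constants depend on $\delta$ and on the dimension and may be very large, and we make no claim about numerical performance. The subproblem contains all constraints, rather than the estimated active set of [11]. Equality constraints are not covered, because Lemma 3.3 needs a feasible set with interior.
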